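# Worst-Case Optimal Binary Decoding without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Balsubramani's theorem that, given the pairwise correlations between encoded and visible bits, the decoder with the best worst-case cross-entropy loss is a layer of logistic neurons. Such a layer has the same loss on every dataset consistent with the correlations, and its output after training is itself one of those datasets. The proof needs only elementary calculus, with no minimax theorem, Lagrange multipliers, or theory of exponential families. It also covers the case in which the minimizing weights of the original statement do not exist, proves that the optimal reconstruction is unique, and bounds the error of approximately trained weights.

## 1 Introduction

Consider a decoder that must reconstruct $n$ examples of $V$ bits each from their $H$-dimensional encodings. Besides the encodings, it is told only $VH$ numbers: the average correlation of each visible bit with each coordinate of the encoding. Many datasets may share these correlations, and the decoder is charged its cross-entropy loss on the worst of them.

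The main theorem of Balsubramani (2016, Theorem 1) solves this problem. The best reconstruction of each bit is the output of a logistic neuron, whose weights minimize a convex *slack function*. The proof there introduces the weights as Lagrange multipliers, reorders the optimizations with the minimax theorem, and solves the resulting nonsmooth problem by cases.

This paper proves the theorem by checking that the neuron's output is an optimal move for both the decoder and its adversary. Checks of this kind are classical (Topsøe, 1979; Grünwald & Dawid, 2004). They leave open the question of whether the move is available to the adversary, which is normally settled by a separate existence or duality theorem. We settle it with one Taylor inequality.

The argument also repairs the statement. The original theorem asserts that the slack function has a minimizer, which can fail (Section 3). We prove all of its conclusions whenever a minimizer exists, and their limiting form otherwise.

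### 1.1 Notation

We keep the setting of Balsubramani (2016). A number in $[-1,1]$ stands for a random $\pm1$ bit with that mean. The data form a matrix $\mathbf X\in[-1,1]^{V\times n}$ with rows $\mathbf x_v$, and the reconstructions form $\tilde{\mathbf X}\in[-1,1]^{V\times n}$ with rows $\tilde{\mathbf x}_v$. The encodings $\mathbf e^{(1)},\dots,\mathbf e^{(n)}$ are the columns of an arbitrary matrix $\mathbf E\in\mathbb R^{H\times n}$. The correlations are $\mathbf B=\frac1n\mathbf X\mathbf E^\top$, with rows $\mathbf b_v$. Rows are treated as column vectors, and $\|\cdot\|$ is the Euclidean norm.

The cross-entropy loss of reconstructing a bit $x$ as $y$, and its average over a row, are

$$
\ell(x,y)=\frac{1+x}{2}\ln\frac{2}{1+y}+\frac{1-x}{2}\ln\frac{2}{1-y},
\qquad
L(\mathbf x,\mathbf y)=\frac1n\sum_{i=1}^n\ell(x_i,y_i).
$$

With the usual convention $0\cdot\infty=0$, each $\ell(x,\cdot)$ is a continuous map from $[-1,1]$ to $[0,\infty]$.

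The *potential well* is $\Psi(m)=\ln(1+e^m)+\ln(1+e^{-m})$. It satisfies

$$
\Psi'(m)=\frac{1-e^{-m}}{1+e^{-m}},\qquad \Psi''(m)=\frac{1-\Psi'(m)^2}{2}\in\left(0,\tfrac12\right].
$$

We write $\sigma(\mathbf w)\in(-1,1)^n$ for the outputs of the logistic neuron with weights $\mathbf w\in\mathbb R^H$, so that $\sigma(\mathbf w)_i=\Psi'(\mathbf w^\top\mathbf e^{(i)})$. The *slack function* is

$$
\gamma^{\mathbf E}(\mathbf w,\mathbf b)=-\mathbf b^\top\mathbf w+\frac1n\sum_{i=1}^n\Psi(\mathbf w^\top\mathbf e^{(i)}).
$$

### 1.2 Problem Setup

Let $P_v=\{\mathbf x\in[-1,1]^n:\frac1n\mathbf E\mathbf x=\mathbf b_v\}$ be the set of rows consistent with the correlations of bit $v$. It is nonempty, since it contains the true row. Decoding is a game of two moves:

- The decoder sees $\mathbf E$ and $\mathbf B$, and chooses $\tilde{\mathbf X}$.
- The adversary sees $\tilde{\mathbf X}$, and chooses a row from each $P_v$.

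The value of the game is

$$
\mathcal L^*_{\mathbf B}(\mathbf E)=\min_{\tilde{\mathbf X}\in[-1,1]^{V\times n}}\ \max_{\mathbf x_1\in P_1,\dots,\mathbf x_V\in P_V}\ \sum_{v=1}^V L(\mathbf x_v,\tilde{\mathbf x}_v). \tag{1}
$$

Section 2 solves this game, and Section 3 determines when finite weights achieve the solution. Section 4 compares the argument with earlier ones, and Section 5 applies it to inexact correlations. Proofs not given along the way are in Appendix A.

## 2 Solving the Decoding Game Directly

We need two facts about a single bit.

First, if $y=\Psi'(m)$, the two logarithms in $\ell(x,y)$ are $\ln(1+e^{-m})$ and $\ln(1+e^{m})$. Their sum is $\Psi(m)$ and the second minus the first is $m$, so

$$
2\ell(x,\Psi'(m))=\Psi(m)-xm. \tag{2}
$$

Averaging over the examples shows that the adversary has no influence on the loss of a neuron:

$$
2L(\mathbf x,\sigma(\mathbf w))=\gamma^{\mathbf E}(\mathbf w,\mathbf b_v)\qquad\text{for all }\mathbf x\in P_v,\ \mathbf w\in\mathbb R^H. \tag{3}
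$$

Second, the best reconstruction of a known bit is the bit itself:

$$
2\ell(x,y)\ \ge\ 2\ell(x,x)+(y-x)^2\qquad\text{for all }x,y\in[-1,1]. \tag{4}
$$

This is Pinsker's inequality for one bit. It holds because $2\ell(x,y)-(y-x)^2$ has $y$-derivative $2(y-x)y^2/(1-y^2)$ on $(-1,1)$, and so is smallest at $y=x$.

**Theorem 1.** *For each $v$, the function $\gamma^{\mathbf E}(\cdot,\mathbf b_v)$ is convex and nonnegative. Let $\gamma_v^*$ be its infimum. Then*

$$
\mathcal L^*_{\mathbf B}(\mathbf E)=\frac12\sum_{v=1}^V\gamma_v^*.
$$

*Exactly one reconstruction $\tilde{\mathbf X}^*$ attains this value, and its rows satisfy*

$$
\frac1n\|\sigma(\mathbf w)-\tilde{\mathbf x}_v^*\|^2\ \le\ \gamma^{\mathbf E}(\mathbf w,\mathbf b_v)-\gamma_v^*\qquad\text{for all }\mathbf w\in\mathbb R^H. \tag{5}
$$

*In particular, if $\mathbf w_v^*$ is any minimizer of $\gamma^{\mathbf E}(\cdot,\mathbf b_v)$, then $\gamma_v^*=\gamma^{\mathbf E}(\mathbf w_v^*,\mathbf b_v)$, and the optimal reconstruction of bit $v$ of example $i$ is*

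$$
\tilde x_v^{(i)*}=\frac{1-e^{-\mathbf w_v^{*\top}\mathbf e^{(i)}}}{1+e^{-\mathbf w_v^{*\top}\mathbf e^{(i)}}}.
$$

When minimizers exist, as in the original statement, the game can be solved in a few lines. The gradient of the slack function is $\frac1n\mathbf E\,\sigma(\mathbf w)-\mathbf b_v$. It vanishes at $\mathbf w_v^*$, which says exactly that $\mathbf y^*=\sigma(\mathbf w_v^*)$ lies in $P_v$. So by (3) and (4), for every $\mathbf x\in P_v$ and every $\mathbf y\in[-1,1]^n$ other than $\mathbf y^*$,

$$
L(\mathbf x,\mathbf y^*)\ =\ \tfrac12\gamma_v^*\ =\ L(\mathbf y^*,\mathbf y^*)\ <\ L(\mathbf y^*,\mathbf y). \tag{6}
$$

Thus $\mathbf y^*$ loses exactly $\frac12\gamma_v^*$ whatever the adversary does, and any other reconstruction loses more when the adversary plays $\mathbf y^*$. Summing over $v$ gives the value and the optimal reconstruction claimed in the original theorem.

The proof of Theorem 1 in Appendix A is the same argument, with a minimizing sequence in place of the minimizer.

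## 3 Finding the Decoding Weights

Minimizing weights need not exist. Take $H=1$, and let all entries of $\mathbf X$ and $\mathbf E$ equal $1$. The slack function is then $\Psi(w)-w=2\ln(1+e^{-w})$, which never reaches its infimum $0$. The optimal reconstruction consists of ones, which no neuron with finite weights outputs.

This is the phenomenon of separation in logistic regression (Albert & Anderson, 1984). The standard existence criterion for exponential families (Barndorff-Nielsen, 1978) takes the following form here. Theorem 1 does not depend on it.

**Proposition 2.** *The function $\gamma^{\mathbf E}(\cdot,\mathbf b_v)$ has a minimizer if and only if $P_v$ meets the open cube $(-1,1)^n$.*

A learning algorithm need not test this condition. Suppose its weights have slack within $\delta$ of $\gamma_v^*$. By (3), their worst-case loss on bit $v$ is within $\delta/2$ of optimal. By (5), their outputs are within mean squared distance $\delta$ of $\tilde{\mathbf x}_v^*$. So along every minimizing sequence the outputs converge to the optimal reconstruction, even if the weights diverge.

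## 4 Discussion and Related Work

The earlier proofs that we know for this game and its close relatives use duality. Balsubramani (2016), following Balsubramani & Freund (2016), dualizes the correlation constraints and applies the minimax theorem. He then maximizes over the data, and minimizes an expression with an absolute value by splitting into cases. An & Dasgupta (2024) treat a multiclass version through von Neumann's minimax theorem, Gibbs' inequality, and Lagrange duals. Farnia & Tse (2016) obtain logistic regression from a saddle-point theorem and a Fenchel-type duality for conditional entropy. Our proof never exchanges a minimum with a maximum, and never computes the adversary's best response to a general reconstruction.

Two remarks in Balsubramani (2016) come close to the argument, though the proof there uses neither. Appendix A.2 of that paper observes that the trained decoder's outputs reproduce $\mathbf B$. Appendix A.1 treats the slack objective as an upper bound on the actual loss, and reports that the two nearly coincide in experiments. Identity (3) shows that they are equal on any data with correlations $\mathbf B$.

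### 4.1 Equalizers and Exponential Families

The closest earlier arguments come from the maximum entropy literature. A strategy whose loss does not depend on the opponent's move is called an *equalizer*. Grünwald & Dawid (2004, Section 2.1), crediting Topsøe (1979) and Grünwald (1998), show that an exponential-family distribution with the prescribed moments is an equalizer, and hence minimax for log loss. Display (6) is their argument in the present setting, and we claim no novelty for it.

That argument takes the existence of the distribution from the theory of exponential families, under conditions on the moments. Section 3 shows that existence can fail here. The simplest complete route to Theorem 1 that we can assemble from earlier work therefore adds the duality theorem of Della Pietra et al. (1997, Proposition 4.2 of the arXiv version). This route has four parts:

1. Recast the rows as distributions on $\{\pm1\}^n$, and minimize relative entropy over the closure of an exponential family.
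2. Use the invariance of the closure under exponential tilting, and differentiate relative entropy along a tilt at a point that may lie on the boundary.
3. Prove a Pythagorean identity for relative entropy, and extend it to the closure.
4. Translate back, and apply the equalizer argument.

Our proof keeps the equalizer argument. It replaces the rest by identity (3), one convergent subsequence in the cube, and one Taylor inequality at finite weights.

Bounding the progress of an update in order to show that limit points satisfy the constraints is also a known idea. It is the auxiliary-function technique of Della Pietra et al. (1997) and Collins et al. (2002), and our particular bound is the descent lemma of smooth optimization. Those authors use the technique together with the duality theorem, to show that specific algorithms converge. Applied to an arbitrary minimizing sequence, it makes the duality theorem unnecessary for this game. Bounds like (5) are known for general exponential families (Csiszár & Matúš, 2008).

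## 5 Extensions

Balsubramani (2016, Appendix C.1) shows that allowing error in the correlations amounts to $L_1$ regularization of the weights. The same direct check proves this. We state it for one bit, since the game again splits over the bits.

**Proposition 3.** *Let $\mathbf b\in\mathbb R^H$ and $\epsilon\ge0$, and suppose $\mathbf w^*$ minimizes $\gamma^{\mathbf E}(\mathbf w,\mathbf b)+\epsilon\|\mathbf w\|_1$. Then*

$$
\min_{\mathbf y\in[-1,1]^n}\ \max_{\substack{\mathbf x\in[-1,1]^n\\ \|\frac1n\mathbf E\mathbf x-\mathbf b\|_\infty\le\epsilon}}L(\mathbf x,\mathbf y)=\frac12\left(\gamma^{\mathbf E}(\mathbf w^*,\mathbf b)+\epsilon\|\mathbf w^*\|_1\right),
$$

*and the unique optimal $\mathbf y$ is $\sigma(\mathbf w^*)$.*

Appendix D of that paper gives a separate extension to general monotone losses, which we do not reprove. Our argument uses the fact that $\ell(x,\cdot)$ is minimized at $x$, and such losses need not have this property.

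## Appendix A: Proofs

*Proof of Theorem 1.* The loss in (1) is a sum over rows, and the rows are constrained separately. So it suffices to treat one row. Drop the index $v$, and write $\gamma(\mathbf w)=\gamma^{\mathbf E}(\mathbf w,\mathbf b)$. This function is convex because $\Psi''>0$, and nonnegative by (3) because $P\neq\emptyset$.

Choose weights $\mathbf w_k$ with $\gamma(\mathbf w_k)\to\gamma^*$. After passing to a subsequence, $\sigma(\mathbf w_k)$ converges to some $\mathbf y^*\in[-1,1]^n$.

**The decoder can achieve $\gamma^*/2$.** Taking limits in (3) gives

$$
2L(\mathbf x,\mathbf y^*)=\gamma^*\qquad\text{for every }\mathbf x\in P. \tag{7}
$$

**The adversary can play $\mathbf y^*$.** Since $\Psi''\le\frac12$, Taylor's theorem gives, for every $\mathbf u\in\mathbb R^H$,

$$
\gamma^*\ \le\ \gamma(\mathbf w_k+\mathbf u)\ \le\ \gamma(\mathbf w_k)+\mathbf u^\top\left(\tfrac1n\mathbf E\,\sigma(\mathbf w_k)-\mathbf b\right)+\tfrac1{4n}\|\mathbf E^\top\mathbf u\|^2.
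$$

Letting $k\to\infty$ yields $0\le\mathbf u^\top(\frac1n\mathbf E\mathbf y^*-\mathbf b)+\frac1{4n}\|\mathbf E^\top\mathbf u\|^2$. This quadratic in $\mathbf u$ is therefore minimized at $\mathbf u=\mathbf 0$, so its linear term vanishes. That is, $\mathbf y^*\in P$.

**Every other reconstruction does worse.** For any $\mathbf y\in[-1,1]^n$, let the adversary play $\mathbf y^*$, and apply (4) and then (7):

$$
\max_{\mathbf x\in P}2L(\mathbf x,\mathbf y)\ \ge\ 2L(\mathbf y^*,\mathbf y)\ \ge\ 2L(\mathbf y^*,\mathbf y^*)+\tfrac1n\|\mathbf y-\mathbf y^*\|^2\ =\ \gamma^*+\tfrac1n\|\mathbf y-\mathbf y^*\|^2. \tag{8}
$$

By (7) and (8), the value for this row is $\gamma^*/2$, and $\mathbf y^*$ is the only reconstruction attaining it. For $\mathbf y=\sigma(\mathbf w)$, the left side of (8) equals $\gamma(\mathbf w)$ by (3), which proves (5). At a minimizer $\mathbf w^*$, (5) gives $\mathbf y^*=\sigma(\mathbf w^*)$. ∎

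### A.1 Existence of Minimizing Weights

*Proof of Proposition 2.* At a minimizer $\mathbf w^*$ the gradient vanishes, so $\sigma(\mathbf w^*)\in P_v\cap(-1,1)^n$.

Conversely, let $\mathbf x\in P_v$ have $\|\mathbf x\|_\infty<1$, and put $\mathbf m=\mathbf E^\top\mathbf w$. Since $\Psi(m)\ge|m|$,

$$
\gamma^{\mathbf E}(\mathbf w,\mathbf b_v)=\frac1n\sum_{i=1}^n\big(\Psi(m_i)-x_im_i\big)\ \ge\ \frac{1-\|\mathbf x\|_\infty}{n}\,\|\mathbf m\|_1.
$$

The middle expression is continuous in $\mathbf m$ and tends to infinity with $\|\mathbf m\|_1$. It therefore attains its minimum on the closed subspace $\{\mathbf E^\top\mathbf w:\mathbf w\in\mathbb R^H\}$. ∎

### A.2 Inexact Correlations

*Proof of Proposition 3.* Write $\gamma=\gamma^{\mathbf E}(\cdot,\mathbf b)$, $\mathbf y^*=\sigma(\mathbf w^*)$, and $\mathbf r(\mathbf x)=\frac1n\mathbf E\mathbf x-\mathbf b$, so that $\nabla\gamma(\mathbf w^*)=\mathbf r(\mathbf y^*)$.

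At $\mathbf w^*$, the regularized objective has nonnegative one-sided derivatives in both directions along each coordinate $h$. Hence $|r_h(\mathbf y^*)|\le\epsilon$, and $r_h(\mathbf y^*)=-\epsilon\operatorname{sgn}(w_h^*)$ whenever $w_h^*\ne0$. In particular, the adversary can play $\mathbf y^*$.

By (2), every $\mathbf x$ available to the adversary satisfies

$$
2L(\mathbf x,\mathbf y^*)=\gamma(\mathbf w^*)-\mathbf w^{*\top}\mathbf r(\mathbf x)\ \le\ \gamma(\mathbf w^*)+\epsilon\|\mathbf w^*\|_1,
$$

with equality at $\mathbf x=\mathbf y^*$. By (4), every reconstruction $\mathbf y\ne\mathbf y^*$ loses strictly more when the adversary plays $\mathbf y^*$. ∎
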